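# Quantum Queries in Fixed Dimension: Tight Complexity and a Low-Dimensional Speedup for Higher-Order Smooth Nonconvex Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for an $\epsilon$-stationary point of a nonconvex function with a bounded initial gap and Lipschitz derivatives of orders $1,\dots,p$. In fixed dimension $d$, deterministic gradient-only algorithms are known to need $\Theta(\epsilon^{-(p+1)/p})$ queries. We prove that, whenever $d>5+6/p$, the same tight bound holds for **quantum** algorithms that receive **the function value and all derivatives**. There is no logarithmic loss, and for $d\ge12$ the bound is uniform in the gap and all Lipschitz constants. We also give a polynomial quantum speedup over this rate for $2\le d<3+4/p$. It separates quantum from randomized complexity in dimension six.

## 1 Introduction

Many methods for smooth nonconvex optimization aim at a point $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\epsilon$. Suppose that the initial gap is at most $\Delta$ and that $D^qf$ is $L_q$-Lipschitz for $1\le q\le p$. Anonymous (2027, Theorem 3.1) shows that, in every fixed dimension, the deterministic gradient-only complexity of this task has order
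$$R_\epsilon=\Delta\min_{1\le q\le p}L_q^{1/q}\epsilon^{-(q+1)/q}.$$
The lower bound fits an objective to a transcript of constant gradient replies. That argument requires both determinism and the absence of function values.

**Why allow quantum queries?** For $p=1$, both restrictions were recently removed in moderate dimension. Randomized algorithms with values and gradients need $\Omega(\epsilon^{-2})$ queries for $d\ge7$ (Zhou, Liu & Suzuki, 2026), and $\widetilde\Omega(\epsilon^{-2})$ queries for $d\ge6$ (Ou, Paudice & Wang, 2026). These bounds leave open what Grover search and quantum walks can achieve. In fact, we show that the six-dimensional bound fails for quantum algorithms.

**Why is fixed dimension difficult?** Zhang & Li (2023) prove a quantum lower bound $\Omega(\epsilon^{-(p+1)/p})$ when the dimension grows polynomially with $1/\epsilon$. There, each step of progress can be hidden in a new, nearly unguessable direction. A fixed dimension has no such supply of directions. This leads to the following question.

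*Is there a fixed dimension in which deterministic gradient-only methods are optimal even among quantum algorithms with complete derivative information?*

### 1.1 Our Contributions

1. **Tight quantum query complexity.** For $d\ge12$, Theorem 3.1 extends the $\Theta(R_\epsilon)$ characterization, with its full parameter dependence, to quantum algorithms with values and all derivatives. As $\epsilon\downarrow0$, the tight rate holds whenever $d>5+6/p$. Its exponent remains optimal when $d=5+6/p$.
2. **A hard family with decoy exits.** A descending path runs through nested rooms. Each room has $K$ exits, each exit continues for $n$ random steps, and only one leads onward. Our adversary argument obtains the product cost $n\sqrt K$ and loses only a constant over all levels of nesting.
3. **A quantum speedup in lower dimension.** Theorem 4.1 beats the exponent $(p+1)/p$ for $2\le d<3+4/p$. For $d=6$ and $p=1$, it uses $\widetilde O(\epsilon^{-32/17})$ value-and-gradient queries.

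| Dimension | Algorithm; oracle | Order | Bound |
|---|---|---|---|
| Any fixed $d$ | Deterministic; gradients | $p\ge1$ | $\Theta(R_\epsilon)$ (Anonymous, 2027) |
| $d\ge6$ | Randomized; values, gradients | $p=1$ | $\widetilde\Theta(\epsilon^{-2})$ (Ou et al., 2026) |
| $d\ge7$ | Randomized; values, gradients | $p=1$ | $\Theta(\epsilon^{-2})$ (Zhou, Liu & Suzuki, 2026) |
| Growing | Quantum; derivatives through order $p$ | $p\ge1$ | $\Theta(\epsilon^{-(p+1)/p})$ (Zhang & Li, 2023) |
| $d\ge12$ | Quantum; all derivatives | $p\ge1$ | $\Theta(R_\epsilon)$ (**ours**) |
| $d>5+6/p$ | Quantum; all derivatives | $p\ge1$ | $\Theta(\epsilon^{-(p+1)/p})$ (**ours**) |
| $d=6$ | Quantum; values, gradients | $p=1$ | $\widetilde O(\epsilon^{-32/17})$ (**ours**) |

Table 1: Query bounds on $\mathbb R^d$. The quantum oracles include function values. Tildes hide logarithmic factors.

### 1.2 Related work

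**Algorithms.** High-order regularization attains the exponent $(p+1)/p$ (Birgin et al., 2017). In very low dimension, values or randomness allow smaller exponents (Chewi et al., 2023; Hollender & Zampetakis, 2025; Zhou, Sugiyama & Suzuki, 2026). Our algorithm starts from the sample-then-descend method of Aldous (1983) and its quantum version by Aaronson (2006). Ou et al. (2026) follow sampling with a classical exploration of low grid points. We carry out that exploration by a quantum walk.

**Lower bounds.** The closest construction is that of Ou et al. (2026), which uses rooms, hidden subpaths and hidden exits against randomized algorithms. Coupling two random paths with a common prefix goes back to Aaronson (2006), building on the adversary method of Ambainis (2002). Zhang (2009) uses a clock coordinate for local search on grids. We use all of these ideas. The additional ingredients here are the long decoy exits and a coupling that resamples just two of them from an independent random step.

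## 2 Preliminaries

We use Euclidean norms for vectors and operator norms for tensors, and put $\langle x\rangle=\sqrt{1+\|x\|^2}$.

**Definition 2.1 (Function class).** The class $\mathcal F_{1:p}(\Delta,L_1,\dots,L_p)$ contains the functions $f\in C^p(\mathbb R^d)$ with $f(0)-\inf f\le\Delta$ for which $D^qf$ is $L_q$-Lipschitz for every $1\le q\le p$.

With $\rho_\epsilon=\max_{q\le p}(\epsilon/L_q)^{1/q}$, we have $R_\epsilon=\Delta/(\epsilon\rho_\epsilon)$. The *jet* $Jf(x)$ lists $f(x)$ and all derivatives of $f$ that exist at $x$.

**Definition 2.2 (Quantum algorithms).** An algorithm acts on $\ell^2(\mathbb R^d)\otimes\mathcal H$, for an arbitrary Hilbert space $\mathcal H$. A query applies
$$|x\rangle\otimes v\longmapsto |x\rangle\otimes U(x,Jf(x))v,$$
where the algorithm may choose any unitary-valued map $U$ for each query. The initial state and the unitaries between queries are independent of $f$. At the end, the first register is measured. We write $Q_{d,p}$ for the least number of queries that yields an $\epsilon$-stationary point with probability at least $2/3$ for every $f\in\mathcal F_{1:p}$.

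This model includes binary and phase oracles of any precision, with their inverses and controlled versions. It also includes exact deterministic algorithms, whose transcripts can be stored in $\mathcal H$. Hence $Q_{d,p}\le T^\nabla_{d,p}$, where $T^\nabla_{d,p}$ is the deterministic gradient-only complexity.

## 3 Tight quantum complexity in fixed dimension

**Theorem 3.1 (Fixed-dimensional quantum complexity).** *Fix integers $d,p\ge1$.*

*(i) If $d\ge12$, there are positive constants $a_p,b_p,A_{d,p}$ such that, for all positive $\epsilon,\Delta,L_1,\dots,L_p$,*
$$a_pR_\epsilon-b_p\le Q_{d,p}\le T^\nabla_{d,p}\le A_{d,p}(1+R_\epsilon).$$

*(ii) If $d>5+6/p$ and $\Delta,L_1,\dots,L_p$ are fixed, then, as $\epsilon\downarrow0$,*
$$Q_{d,p}=\Theta_{d,p}\big(\Delta L_p^{1/p}\epsilon^{-(p+1)/p}\big).$$

*(iii) If $6\le d\le5+6/p$ and the same parameters are fixed, then $Q_{d,p}\ge\epsilon^{-(d+1)/6+o(1)}$.*

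**Remark 3.2 (Dimensions covered).** The quantum exponent is therefore exactly $(p+1)/p$ in the following cases.

| Order | $p=1$ | $p=2$ | $3\le p\le5$ | $p\ge6$ |
|---|---|---|---|---|
| Dimension | $d\ge11$ | $d\ge8$ | $d\ge7$ | $d\ge6$ |

Some restriction on $d$ is necessary, by Theorem 4.1.

### 3.1 Upper bound: deterministic gradient queries

The upper bounds in Theorem 3.1 are known.

**Proposition 3.3** (Anonymous, 2027, Proposition 3.3)**.** *For all $d,p\ge1$ and all positive parameters, $T^\nabla_{d,p}\le A_{d,p}(1+R_\epsilon)$.*

### 3.2 Lower bound: nested rooms with decoy exits

All three lower bounds come from one family.

**Proposition 3.4 (Hard family).** *Let $d\ge6$ and $0<\alpha<(d-5)/(d+1)$. There are positive constants $c,C,C_2,C_3,\dots$, depending only on $d$ and $\alpha$, with the following property. For every $Z\ge C$, there is a finite family of functions $F\in C^\infty(\mathbb R^d)$ satisfying*
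$$F(0)-\inf F\le CZ,\qquad \|D^iF\|_\infty\le C_i\max\{1,Z^{1-\alpha i}\}\quad(i\ge2),$$
*on which every quantum algorithm that finds a $1$-stationary point with probability at least $2/3$ makes at least $cZ$ queries.*

*Outline.* The function increases with the last coordinate, except near a narrow descending tube. A tube of depth $H$ is given radius at least of order $H^\alpha$, so an algorithm could follow a deep tube quickly. We therefore widen it into a room, place a shallower tube inside, and recurse.

The exit of a room must carry the full depth, so it is wide and relatively easy to find. We hide it among $K$ exits that each wander for $n$ steps. The scales are chosen so that $n\sqrt K$ is at least a constant times the room's length. Appendix A defines the family, and Appendix B gives the complete proof.

*Proof of Theorem 3.1.* For $\rho>0$, set $Z=\Delta/(C\epsilon\rho)$ and $f(x)=\epsilon\rho F(x/\rho)$. The gap of $f$ is at most $\Delta$, and its $\epsilon$-stationary points correspond to $1$-stationary points of $F$. Moreover,
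$$\operatorname{Lip}(D^qf)\le C_{q+1}\epsilon\rho^{-q}\max\{1,Z^{1-\alpha(q+1)}\}.\tag{1}$$

For (i), take $d=12$ and $\alpha=1/2<7/13$. The maximum in (1) equals one. If $\rho$ is a large enough constant multiple of $\rho_\epsilon$, all Lipschitz constraints hold and $Z\asymp_p R_\epsilon$. The constant $b_p$ covers the case $Z<C$. For $d>12$, let $f$ ignore the extra coordinates.

For (ii), take $1/(p+1)<\alpha<(d-5)/(d+1)$ and $\rho=(C_{p+1}\epsilon/L_p)^{1/p}$. The constraint of order $p$ holds, and $Z\asymp_{d,p}\Delta L_p^{1/p}\epsilon^{-(p+1)/p}$. For $q<p$, we have $\epsilon\rho^{-q}=O(\epsilon^{(p-q)/p})$, while the maximum in (1) is $o(\epsilon^{-(p-q)/p})$. The remaining constraints thus hold for small $\epsilon$.

For (iii), every admissible $\alpha$ is below $1/(p+1)$, so (1) is $O(\Delta(\rho Z^\alpha)^{-q-1})$. Choose $\rho$ so that $\rho Z^\alpha$ is a large constant. Then $Z\asymp\epsilon^{-1/(1-\alpha)}$. Finally let $\alpha\uparrow(d-5)/(d+1)$. ∎

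## 4 A quantum speedup in lower dimension

**Theorem 4.1 (Quantum upper bound).** *Let $2\le d<3+4/p$ and $R=\Delta L_p^{1/p}\epsilon^{-(p+1)/p}\ge2$. Then*
$$Q_{d,p}=\widetilde O_{d,p}(R^\gamma),\qquad \gamma=\frac{(p+1)(d+2)}{5p+d+6}<1.$$
*The algorithm uses only values and derivatives through order $p$.*

The proof is in Appendix C. For $d=6$ and $p=1$, the bound is $\widetilde O(\epsilon^{-32/17})$, whereas randomized algorithms need $\widetilde\Omega(\epsilon^{-2})$ queries (Ou et al., 2026, Theorem 4). We do not claim that $\gamma$ is optimal.

## 5 Conclusion

For $d>5+6/p$ and small $\epsilon$, function values, higher derivatives and quantum access together save only a constant factor over deterministic gradient queries. For $2\le d<3+4/p$, they save a polynomial factor. We have not determined whether such a saving is possible when $3+4/p\le d<5+6/p$.

# Appendix

## A Construction of the hard family

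In Appendices A and B, positive constants $c,C$ depend only on $d$ and $\alpha$, and on the derivative order where relevant. Put $k=d-1$ and write $x=(y,z)\in\mathbb R^k\times\mathbb R$. We call $z$ the *height*.

### A.1 Scales and random steps

Since $\alpha<(k-4)/(k+2)$, we can choose $\sigma>2$ and $\eta>0$ such that
$$s=\sigma/k,\qquad\lambda=1-2s-\eta\qquad\text{satisfy}\qquad k\lambda\ge(k+2)\alpha+2\eta.$$
In particular, $\lambda>\alpha$ and $s<1/2$. Let $A=100k$. Starting from a constant $Z_0$, define
$$m_j=\big\lceil(AZ_{j-1}^s)^{1/\lambda}\big\rceil,\quad Z_j=m_jZ_{j-1},\quad \ell_j=Z_j^{1-\eta},\quad r_j=Z_j^{1-\eta-s},\quad w_j=Z_{j+1}^\alpha.$$
At level $j$, the numbers $\ell_j$, $r_j$ and $w_j$ will be a transition length, a room radius and a tube radius. The definitions give
$$Ar_{j-1}\le Z_j^\lambda\le2Ar_{j-1},\qquad r_j\ge Am_j^s\ell_{j-1}.\tag{2}$$
We may therefore fix $Z_0$ so large that $w_0$, $w_{j+1}/w_j$, $r_j/w_j$ and $\Lambda_j:=\ell_j/r_j=Z_j^s$ are at least $A$ for all $j\ge0$.

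Define the set of *gates* and two counts by
$$\mathcal G_j=10w_j\mathbb Z^k\cap\bar B(0,r_j/4),\qquad K_j=|\mathcal G_j|\asymp(r_j/w_j)^k,\qquad n_j=\lfloor\ell_j/w_j\rfloor.$$
Then $K_j\ge2$, and
$$(r_j/\ell_j)^k=Z_j^{-\sigma},\qquad K_j^{-1}(w_{j-1}/w_j)^k\le CZ_j^{-\sigma},\qquad n_j\sqrt{K_j}\ge cZ_j.\tag{3}$$
The second estimate, for $j\ge1$, follows from $w_{j-1}\le r_{j-1}\le Z_j^\lambda$. The third follows from
$$K_jn_j^2\asymp Z_{j+1}^{k\lambda-(k+2)\alpha}Z_j^{2-2\eta}\ge Z_j^2.$$

Given $Z\ge Z_1$, choose $j_*\ge1$ with $Z_{j_*}\le Z<Z_{j_*+1}$, and fix an integer $\nu\ge Z$. A *random step* is uniform on the finite set $(\nu^{-1}\mathbb Z\cap[-1,1])^k$. All random choices in the construction are independent.

For $M\ge1$, let $\tau_M:\mathbb R\to[-M,M]$ be the $4M$-periodic triangular wave that equals the identity on $[-M,M]$. It is $1$-Lipschitz. We apply it to vectors coordinatewise.

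### A.2 Wells, chains and blocks

Fix a smooth function $\varphi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $\varphi'<0$ in between. A *well* with depth $H(z)\ge0$, center $o(z)$ and radius $\rho(z)$ is the function
$$H(z)\,\varphi\big(\|y-o(z)\|/\rho(z)\big).$$
At a given height, its *support* is $\bar B(o,\rho)$, and its *floor* is the open ball $B(o,\rho/2)$.

We divide the height axis into *stages* of deterministic lengths. At each height, one well is *active*, and its depth grows at rate $2$. The other wells are *passive*.

Within a stage, centers, radii and passive depths are interpolated between their initial and final values with weights $1-\chi$ and $\chi$. Here $\chi$ is a fixed smooth nondecreasing function of the elapsed fraction of the stage. It equals $0$ near $0$ and $1$ near $1$, and is extended constantly outside $[0,1]$. Centers, radii and passive depths that are not mentioned stay fixed.

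**Chains.** A *level-$j$ chain* starts from an active well of radius $w_j$, depth at least $w_j$, and some center $o$. It has at most $m_{j+1}$ blocks. Draw random steps $\zeta_1,\zeta_2,\dots$ and define the *anchors*
$$o_i=o+\ell_j\,\tau_{m_{j+1}^s}(\zeta_1+\dots+\zeta_i).$$
For each $i$ in turn, an *entry move* of length $\ell_j$ takes the active center to $o_i$. A level-$j$ block with anchor $o_i$ follows.

**Blocks.** A level-$0$ block is empty. For $j\ge1$, a level-$j$ block with anchor $o$ and incoming depth $H$ consists of the following parts. Each part other than 2 and 6 is one stage of length $\ell_j$.

1. *Open.* Split the incoming well into an active well of depth $w_j$ and a passive well of depth $G=H-w_j$, called the *room*. Enlarge the room's radius to $r_j$, and shrink the active radius to $w_{j-1}$.
2. *Recurse.* Run a level-$(j-1)$ chain with $m_j$ blocks.
3. *Gate move.* Draw $a$ uniformly from $\mathcal G_j$. Draw an *offset* $\xi$, equal to $w_j/(4\sqrt k)$ times a random step. Move the active center to $o+a+\xi$.
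4. *Branch.* Decrease the room's depth to zero. At the same time, for every $g\in\mathcal G_j$, grow a passive well with center $o+g$ and radius $w_j$ from depth zero to depth $G$. Call this well *arm $g$*.
5. *Spread.* Move each arm $g$ to $o+\Lambda_jg$.
6. *Wander.* Use $n_j$ stages of length $w_j$. Stage $n$ moves each arm $g$ to
$$o+\Lambda_jg+w_j\,\tau_{\Lambda_j}(\zeta_{g,1}+\dots+\zeta_{g,n}),$$
where the $\zeta_{g,n}$ are new random steps.
7. *Prune.* Decrease the depth of every arm except $a$ to zero. Move the active center to the center of arm $a$.
8. *Merge.* Enlarge the active radius to $w_j$. Then regard the sum of the active well and arm $a$ as one active well.

In parts 5 and 6, the active center follows the center of arm $a$ at offset $\xi$. The final active center is the block's *exit*. The exit of an empty block is its anchor.

From part 6 onward, arm $g$ stays in its *lane*
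$$o+\Lambda_jg+[-2\Lambda_jw_j,2\Lambda_jw_j]^k.$$
Different lanes are at distance at least $6\Lambda_jw_j$.

### A.3 The objective

Put $w=w_{j_*}$. The *top chain* has level $j_*$ and $\lfloor Z/Z_{j_*}\rfloor$ blocks. It starts at height $0$, with center $0$ and depth $7w$. Let $Y$ be its final height and $e_\omega$ its final exit, where $\omega$ denotes all random choices.

Extend the initial and final wells with constant centers and radii, as follows.

- For $z\le0$, use depth $w\,h(z/w)$. Here $h$ is a fixed smooth nondecreasing function with $h(t)=0$ for $t\le-4$ and $h(t)=7+2t$ for $t\ge-3$.
- For $z\ge Y$, use depth $(7w+2z)\big(1-\chi((z-Y)/w)\big)$.

We call $[-4w,0]$ the *initial stage* and $[Y,Y+w]$ the *final stage*. Let $V_\omega$ be the sum of all wells. It is smooth, because the formulas for consecutive stages agree near their common height.

**Lemma A.1.** *The construction has the following properties.*

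*(a) A level-$j$ block together with its entry move has length at most $CZ_j$. It contains $N_j\asymp Z_j$ moves, counting entry and gate moves at all levels.*

*(b) The wells of a level-$j$ block stay within distance $\ell_j$ of its anchor. At each height, they are covered by one ball of radius $r_j$ or by at most $K_j$ balls of radius $w_j$.*

*(c) Any two wells at the same height are concentric, have disjoint supports, or have the support of one inside the floor of the other.*

*(d) Centers and radii change at speed at most $C$. For $0\le z\le Y$, the active depth is at least the active radius.*

*(e) If a well has maximum depth $\bar H$ during a stage, its radius satisfies $\bar H\le C\min\{Z,\rho^{1/\alpha}\}$ throughout that stage. Also $V_\omega\le CZ$.*

*Proof.* (a) The lengths satisfy $Y_0=\ell_0$ and $Y_j\le m_jY_{j-1}+8\ell_j$. Hence $Y_j/Z_j\le8\sum_iZ_i^{-\eta}\le C$. Similarly, $N_0=1$ and $N_j=m_jN_{j-1}+2$, so $Z_j/Z_0\le N_j\le3Z_j/Z_0$.

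(b), (c) Use induction on $j$. By (2), the inner chain stays within distance $(\sqrt k+2)m_j^s\ell_{j-1}\le r_j/4$ of the anchor. The gate move and the new arms stay within distance $r_j/4+w_j<r_j/2$. All of them therefore lie in the room's floor.

The arms are disjoint and stay within distance $\ell_j/4+2\sqrt k\Lambda_jw_j\le\ell_j$ of the anchor. In parts 4–7, the active well lies in the floor of arm $a$, since $\|\xi\|+w_{j-1}<w_j/2$. In parts 1 and 8, the two wells are concentric.

(d) In each stage, every change of center or radius is at most a constant times the stage's length. Part 1 sets the active depth to $w_j$. After the recursion, the active depth is again at least $w_j$, and the active radius never exceeds $w_j$ within the block. Induction gives the second claim.

(e) A block returns its incoming depth plus twice its length. By (a), the depths in a level-$j$ chain are therefore at most $CZ_{j+1}=Cw_j^{1/\alpha}$. This handles its entry moves, rooms and arms, all of which have radius at least $w_j$.

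In parts 1 and 3–8 of a level-$j$ block, the active depth is at most $CZ_j=Cw_{j-1}^{1/\alpha}$, and the active radius is at least $w_{j-1}$. The initial and final stages have radius $w$ and depth at most $CZ\le Cw^{1/\alpha}$.

Finally, for $0\le z\le Y+w$, both $V_\omega$ and each individual depth are at most $7w+2z\le CZ$. For $z\le0$, they are at most $7w$. ∎

Every new well is created inside an existing one. By (d), there is thus a constant $\kappa\in(0,1]$ such that all wells at height $z\ge0$ lie in $\{\|y\|\le w+z/\kappa\}$.

Fix a smooth convex function $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi'=2$ on $[1,\infty)$. Define
$$F_\omega(y,z)=z+\Phi\big(\kappa\langle y\rangle-z-2w\big)-V_\omega(y,z).\tag{4}$$
For $z\ge0$, the argument of $\Phi$ is nonpositive on the support of every well.

## B Proof of the quantum lower bound

### B.1 Analytic estimates

**Lemma B.1.** *We have $F_\omega(0)-\inf F_\omega\le CZ$, and $\|D^iF_\omega\|_\infty\le C_i\max\{1,Z^{1-\alpha i}\}$ for $i\ge2$.*

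*Proof.* The first two terms of (4) sum to at least $z+2(-z-3w)_+\ge-3w$. Since $F_\omega(0)=-7w$ and $V_\omega\le CZ$, the gap bound follows. The derivatives of these two terms are bounded by constants.

Any well that changes during a stage has radius at most the length of that stage. The $i$-th height derivatives of its center and radius are therefore $O(\rho^{1-i})$, and those of its depth are $O(\bar H\rho^{-i})$. By the chain rule, Lemma A.1(e) and $\rho\ge1$, its $i$-th derivative has norm at most
$$C\bar H\rho^{-i}\le C\max\{1,Z^{1-\alpha i}\}.$$

It remains to count the wells that contribute at one point. Consider the rooms of those blocks that are in part 2 at this height. If the point lies outside the floor of one of them, only the outermost such room contributes. Otherwise all these rooms are locally constant. At most three further wells then contribute: a room, an arm and the active well. ∎

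**Lemma B.2.** *There is a constant $c_0>0$ such that $\|\nabla F_\omega\|>c_0$ outside $\bar B(e_\omega,w)\times[Y,Y+w]$.*

*Proof.* Write $\phi$ for the profile $\varphi(\|y-o\|/\rho)$ of the active well, and abbreviate $F=F_\omega$.

First let $0\le z\le Y$, and suppose that the argument of $\Phi$ is nonpositive. By Lemma A.1(c), all nonzero $y$-gradients of wells at this point have the same direction. By Lemma A.1(d), each profile $\phi_i$ satisfies $|\partial_z\phi_i|\le C\|\nabla_y\phi_i\|$. Consequently,
$$|\partial_zF-(1-2\phi+E)|\le C\|\nabla_yF\|,\qquad E=-\sum_{i\text{ passive}}H_i'\phi_i.\tag{5}$$

The term $E$ can be nonzero only in parts 4 and 7. In part 4, it is a nonnegative multiple of $\phi_{\rm room}-\sum_g\phi_g$. In part 7, it is a nonnegative multiple of $\sum_{g\ne a}\phi_g$. In both cases $E\ge0$, and $E=0$ on the active well.

If $\phi\notin[1/4,3/4]$, it follows that $|1-2\phi+E|\ge1/2$, and (5) gives $\|\nabla F\|\ge c$. If $\phi\in[1/4,3/4]$, then $|\varphi'|\ge c$ there. The active depth is at least its radius, so $\|\nabla_yF\|\ge c$.

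Next let $z\ge0$, and suppose that the point lies in no well. If $\Phi'\le1/4$, then $\partial_zF\ge3/4$. Otherwise $\langle y\rangle>2$, and $\|\nabla_yF\|=\kappa\Phi'\|y\|/\langle y\rangle\ge c$.

For $z\le-3w$, we have $\Phi'=2$ and hence $\partial_zF\le-1$.

Finally, for $-3w\le z\le0$, we have $\partial_zF=1-\Phi'-2\phi$, and both contributions to $\nabla_yF$ point away from the axis.

- If $\phi\ge3/4$, then $\partial_zF\le-1/2$.
- If $1/4\le\phi\le3/4$, the well has depth at least $w$ and gives $\|\nabla_yF\|\ge c$.
- If $\phi\le1/4$, then $\|y\|\ge w/2$. Either $\Phi'\le1/4$ and $\partial_zF\ge1/4$, or the term $\Phi$ gives $\|\nabla_yF\|\ge c$. ∎

### B.2 The coupling

**Lemma B.3.** *Let $\zeta_1,\dots,\zeta_v$ be random steps, where $1\le v^s\le M$. For every $b\in\mathbb R^k$ and every ball $B$ of radius $\rho\ge1/\nu$,*
$$\Pr[\tau_M(b+\zeta_1+\dots+\zeta_v)\in B]\le C\rho^kv^{-\sigma}.$$

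*Proof.* Consider one coordinate. By the Berry–Esseen theorem, the sum of the first $v-1$ steps lies in any given interval of length $2$ with probability at most $C/\sqrt v$. Each atom of the full sum thus has mass at most $C/(\nu\sqrt v)$. Its mass function is log-concave, being a convolution of uniform ones.

Spread each atom evenly over an interval of length $1/\nu$. This gives a unimodal density $g\le C/\sqrt v$. By unimodality, for every $t$,
$$\sum_{i\in\mathbb Z}g(t+4Mi)\le2\max g+\frac1{4M}\le Cv^{-s}.$$
The preimage under $\tau_M$ of an interval of length $2\rho$ is covered by two such intervals per period. Its probability is therefore at most $C\rho v^{-s}$. Multiply over the $k$ independent coordinates. ∎

The lemma applies to the anchor walks, where $v\le m_{j+1}$, and to the arm walks, where $v\le n_j\le Z_j$.

Number all moves $1,\dots,N$ by height. By Lemma A.1(a), $N\ge cZ$. For $0\le t<N$, classify a nonempty block with entry move $i$ and gate move $i'$ as follows. It is *past* if $i'\le t$, *current* if $i\le t<i'$, and *future* if $t<i$.

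For $\theta\in[0,1)$, define a law $\Pr_{t,\theta}$ on pairs $(\omega,\omega')$ by three rules.

1. The variables of moves $1,\dots,t$ are shared. Those of later moves are independent.
2. Arm steps are shared in past blocks and independent in future blocks.
3. In a current block of level $j$, let $a,a'$ be the gates chosen in $\omega,\omega'$, and put $u=\lfloor\theta n_j\rfloor$. The steps $\zeta_{g,n}$ are independent if $g\in\{a,a'\}$ and $n>u$. All other arm steps are shared.

This law is symmetric, and both marginals are the original law. Given either member of the pair, the unshared variables of the other are freshly drawn.

Define the *weight* of an event $\mathcal E$ to be
$$\Big(\max_\omega\Pr\nolimits_{t,\theta}[\mathcal E\mid\omega]\cdot\max_{\omega'}\Pr\nolimits_{t,\theta}[\mathcal E\mid\omega']\Big)^{1/2}.$$

**Lemma B.4.** *For every $x$, $t$ and $\theta$, the event $JF_\omega(x)\ne JF_{\omega'}(x)$ can be covered by finitely many events of total weight $\pi_x(t,\theta)$, in such a way that*
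$$\sum_{t=0}^{N-1}\int_0^1\pi_x(t,\theta)\,d\theta\le C.$$

*Proof.* Write $x=(y,z)$. There is nothing to prove unless $0\le z\le Y+w$. Fix a stage, other than the initial one, that contains $z$. The formula for this stage determines the jet at $x$. A well contributes only if $x$ *hits* it, that is, lies in its support.

If the stage precedes move $t+1$, the two jets agree. For any other $t$, let $\mathcal B$ be the innermost current block containing the stage. If there is none, let $\mathcal B$ be the whole construction, with the top chain as its inner chain. The anchors and rooms of $\mathcal B$ and of all blocks containing it are shared.

Unless stated otherwise, we bound the probability of a hit in $\omega$ conditionally on $\omega'$. The weight of the hit is at most the square root of that bound. Hits in $\omega'$ are symmetric. We will repeatedly use $\sum_{v\ge1}v^{-\sigma/2}<\infty$.

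**Case 1: the stage lies in a block $\mathcal B'$ of the inner chain of $\mathcal B$.** Let $j$ be the level of $\mathcal B'$. This block is not current, by the choice of $\mathcal B$. It is not past, since the stage does not precede move $t+1$. Hence it is future.

Let $v\ge1$ count the unshared entry moves of this chain up to and including that of $\mathcal B'$. Each $v$ arises from at most $N_j$ values of $t$.

The positions of the wells of $\mathcal B'$ relative to its anchor are independent of that anchor. Lemmas A.1(b) and B.3, with (3), bound the probability of hitting one of them by
$$Cv^{-\sigma}(r_j/\ell_j)^k=C(vZ_j)^{-\sigma}.$$
The sum of these weights over $t$ is at most $CZ_j^{1-\sigma/2}$. The stage lies in at most one block of each level, so Case 1 contributes at most $C\sum_jZ_j^{1-\sigma/2}\le C$.

In the remaining cases, $\mathcal B$ is the smallest block containing the stage, or the whole construction. It therefore does not vary with $t$.

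**Case 2: the stage is an entry move of the inner chain, the gate move of $\mathcal B$, or the final stage.** Let $j$ be the level of the inner chain. Only the active well can differ. Its radius is $w_j$, and its center is $(1-\chi)e+\chi o^+$, where $e$ is its starting point and $o^+$ its destination. In the final stage, take $\chi=0$ in this formula.

There is at most one $t$ for which the stage is move $t+1$, and it contributes at most $1$. For every other $t$ in this case, $e$ is the exit of a preceding block $\mathcal B^-$ of the chain. Let $o^-$ be its anchor.

Let $v\ge0$ count the unshared entry moves of the chain up to and including that of $\mathcal B^-$. Again, each $v$ arises from at most $N_j$ values of $t$. By Lemma B.3, every fixed ball $B$ of radius $C\ell_j$ satisfies
$$\Pr[o^-\in B\mid\omega']\le C(v+1)^{-\sigma}.\tag{6}$$

*Case 2a: a gate move with $\chi\ge1/2$.* Given $e$, a hit confines $o^+$ to a ball of radius $2w_j$. This determines the gate and confines the offset to such a ball. By (3), the probability is at most
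$$CK_{j+1}^{-1}(w_j/w_{j+1})^k\le CZ_{j+1}^{-\sigma}.$$
At most $N_{j+1}$ values of $t$ occur, so the total weight is at most $C$.

*Case 2b: an entry move with $\chi\ge1/2$.* A hit requires $\|o^--y\|\le C\ell_j$. Given all earlier variables, it also confines $o^+$ to a ball of radius $2w_j$. By (6), and by Lemma B.3 for a single step, its probability is at most
$$C(v+1)^{-\sigma}(w_j/\ell_j)^k\le C((v+1)Z_j)^{-\sigma}.$$
The total weight is again at most $C$.

*Case 2c: $\chi<1/2$.* For a gate move, first condition on its destination, which is independent of the inner chain. For each type of stage, a hit now confines $o^-$ to a fixed ball of radius $C\ell_j$. If $j=0$, then (6) already bounds the total weight by $C$.

If $j\ge1$, condition further on $o^-$ and $o^+$. A hit confines $e$ to a ball of radius $2w_j$, which meets at most one lane of $\mathcal B^-$. The gate of $\mathcal B^-$ is unshared. So are at least the last $n_j-u$ steps of its chosen arm, where $u=\lfloor\theta n_j\rfloor$. The probability of a hit is therefore at most
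$$C(v+1)^{-\sigma}K_j^{-1}(n_j-u)^{-\sigma}.$$
Take square roots, sum over $t$, and average over $u\in\{0,\dots,n_j-1\}$. The result is at most $CN_j/(n_j\sqrt{K_j})\le C$, by (3).

**Case 3: the stage belongs to parts 4–8 of $\mathcal B$.** Let $j$ be the level of $\mathcal B$. At most $N_j$ values of $t$ occur. The shared anchor and $x$ determine at most one arm $g$ that $x$ can hit. If there is none, the jets agree.

In parts 4–6, hitting the active well of $\omega$ requires $a=g$ and confines $\xi$ to a ball of radius $w_{j-1}$. By (3), this has probability at most $CZ_j^{-\sigma}$. These events have total weight at most $C$.

The arms agree in parts 4 and 5, and through stage $u$ of part 6. It remains to treat the arms in a stage $n>u$ of part 6, and all differences in parts 7 and 8. For those two parts, put $n=n_j$.

Such a difference requires $g\in\{a,a'\}$. It also requires that, in $\omega$ or in $\omega'$, the center of arm $g$ after $n$ steps lies within $Cw_j$ of $y$. Up to symmetry, this leaves two events.

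- We have $a=g$, and the center in $\omega$ is close to $y$. Given $\omega'$, this has probability at most $CK_j^{-1}(n-u)^{-\sigma}$.
- We have $a=g$, and the center in $\omega'$ is close to $y$. Given $\omega'$, this has probability at most $K_j^{-1}$. Given $\omega$, it has probability at most $C(n-u)^{-\sigma}$.

Both events have weight at most $CK_j^{-1/2}(n-u)^{-\sigma/2}$. Summing over $t$ and averaging over $u$ gives at most $CN_j/(n_j\sqrt{K_j})\le C$. ∎

### B.3 The adversary argument

*Proof of Proposition 3.4.* Use the finite family $F_\omega/c_0$. Lemma B.1 gives the required analytic bounds. Suppose that an algorithm succeeds on this family with $T$ queries. For its states $\psi_\omega$ at any moment, define
$$W=\sum_{t=0}^{N-1}\int_0^1\mathbb E_{t,\theta}\operatorname{Re}\langle\psi_\omega,\psi_{\omega'}\rangle\,d\theta.$$
Initially $W=N$. Unitaries independent of $\omega$ do not change $W$.

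Before a query, write $\psi_\omega=\sum_x|x\rangle\otimes v_{\omega,x}$. The query changes an inner product by at most
$$2\sum_x\mathbf 1\{JF_\omega(x)\ne JF_{\omega'}(x)\}\,\|v_{\omega,x}\|\,\|v_{\omega',x}\|.$$
For an event $\mathcal E$ of weight $\pi$, the Cauchy–Schwarz inequality and the equality of the marginals give
$$\mathbb E_{t,\theta}\big[\mathbf 1_{\mathcal E}\|v_{\omega,x}\|\|v_{\omega',x}\|\big]
\le\Big(\mathbb E_{t,\theta}\big[\mathbf 1_{\mathcal E}\|v_{\omega,x}\|^2\big]\,\mathbb E_{t,\theta}\big[\mathbf 1_{\mathcal E}\|v_{\omega',x}\|^2\big]\Big)^{1/2}
\le\pi\,\mathbb E\|v_{\omega,x}\|^2.$$
By Lemma B.4, one query thus changes $W$ by at most $2C\sum_x\mathbb E\|v_{\omega,x}\|^2=2C$.

Move $N$ is the gate move of the last block of the top chain, and it is unshared for every $t<N$. Condition on $\omega'$ and on this block's anchor in $\omega$. The ball $\bar B(e_{\omega'},2w)$ meets at most one of its lanes. Hence $\|e_\omega-e_{\omega'}\|>2w$ with probability at least $1-1/K_{j_*}\ge1/2$.

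On this event, Lemma B.2 shows that the two solution sets are disjoint. Each final state has probability at least $2/3$ on its own solution set, so their inner product has modulus at most $2\sqrt2/3$. The final value of $W$ is therefore at most $(1/2+\sqrt2/3)N<0.98N$. It follows that $2CT\ge0.02N$, and so $T\ge cZ$. ∎

## C Proof of the quantum upper bound

We use two known subroutines.

- **Minimum finding** (Dürr & Høyer, 1996). The smallest of $n$ values can be found with bounded error using $O(\sqrt n)$ evaluations.
- **Quantum walk search** (Apers et al., 2021, extending the detection result of Belovs, 2013). Suppose that a graph has at most $m$ edges, and that the effective resistance from a given vertex to a marked set is at most $r$. Given these bounds, a marked vertex can be found with bounded error using $\widetilde O(\sqrt{mr})$ walk steps and marking tests.

Effective resistance is at most graph distance.

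*Proof of Theorem 4.1.* Constants now depend on $d$ and $p$. Rescale so that $\epsilon=L_p=1$ and the gap is at most $R$. Put $g(x)=f(x)+\langle x\rangle/4$. Then $D^pg$ is $C$-Lipschitz, $g(0)-\inf g\le R$, and
$$\{g\le g(0)\}\subseteq\bar B(0,4R+1).$$
It suffices to find a point with $\|\nabla g\|\le3/4$.

**Descent steps.** Let $P$ be the degree-$p$ Taylor polynomial of $g$ at $x$. Fix a constant $\delta\in(0,1)$ such that $\|\nabla P-\nabla g\|\le1/8$ on $\bar B(x,\delta)$. If this ball contains a point with $\|\nabla P\|\le1/2$, return that point.

Otherwise follow the unit-speed steepest descent curve of $P$ for length $\delta$. This decreases $P$ by at least $\delta/2$, and hence $g$ by at least $3\delta/8$. Each such step uses one query.

**Sampling.** Put $H=R^\gamma$ and $h=H^{1/(p+1)}$. Tile $\mathbb R^d$ by cubes of side $h$. For a cube $S$, let $x_S$ minimize over $S$ the Taylor polynomial at its center, with fixed tie-breaking. Its *score* $\mu(S)=g(x_S)$ costs $O(1)$ queries and satisfies
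$$\mu(S)\le\min_Sg+C_0H.$$

Sample $\lceil H^2\rceil$ cubes uniformly from the $O((R/h)^d)$ cubes that meet $\bar B(0,4R+1)$. Find the smallest sampled score with $O(H)$ quantum queries, and let $b$ be the minimum of this score and $g(0)$. With probability at least $0.9$, at most
$$M=\big\lceil C(R/h)^d/H^2\big\rceil$$
cubes have score below $b$. Indeed, the sample misses the $M$ lowest cubes with probability at most $e^{-cMH^2(h/R)^d}$. Our choice of $\gamma$ gives $(R/h)^d\ge H^2$ for $d\ge2$, so the ceiling only changes the constant.

Run $O(H)$ descent steps from the known point of value $b$. This either solves the problem or reaches a point $x$ with $g(x)<b-C_0H$.

**Searching.** Form a graph on the cubes of score below $b$, joining cubes that touch. It has $O(M)$ edges, and a walk step costs $O(1)$ queries. Mark the cubes of score at most $g(x)-H$.

Suppose that descent from $x$ would continue for $n=\lceil8(C_0+1)H/(3\delta)\rceil$ steps without returning. Every iterate then lies in a vertex of the graph, and the last lies in a marked vertex. Keeping every $\lfloor h\rfloor$-th iterate and the last one gives a path of length $O(H/h)$.

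Quantum walk search from the cube of $x$ therefore finds a marked cube $S$ with $\widetilde O(\sqrt{MH/h})$ queries. Repeat the search $O(\log R)$ times, checking its outputs, to make the error probability at most $1/(100R)$.

If a marked cube $S$ is found, replace $x$ by $x_S$ and search again. This happens at most $R/H$ times. If none is found, run $n$ descent steps. Unless a search has erred, these steps return a solution. The overall success probability exceeds $2/3$.

The total number of queries is
$$\widetilde O\Big(H+\frac RH\sqrt{\frac{MH}{h}}\Big)
=\widetilde O\Big(H+R^{(d+2)/2}H^{-\frac32-\frac{d+1}{2(p+1)}}\Big)
=\widetilde O(R^\gamma).\qquad∎$$
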